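# Stability of identifying recursive max-linear models from their tail dependence matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standardized coefficients of a recursive max-linear model are known to be identifiable from its tail dependence matrix and a causal ordering. The stability of this identification is investigated, in the maximum norm and in the worst case over models with $d$ nodes. It is shown that the unavoidable error amplification is $2^{\Theta(d)}$, even if the directed acyclic graph (DAG) is known. For recursive max-weighted models it is still $2^{\Theta(d)}$ if a causal ordering is known, and it is unbounded if only the initial nodes are known. For recursive max-weighted models on a known DAG it is $d^{\Theta(\log d)}$, and an algorithm based on linear programming attains this order. Both lower bounds for a known DAG are realized by pairs of models in which one coefficient is close to one in the first model and close to zero in the second.

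## 1. Introduction

Dependence between extreme risks is often reported through pairwise summaries, most commonly the *tail dependence coefficients* (TDCs). Conclusions about a whole network then rest on a structural model. The *recursive max-linear models* (RMLMs) of Gissibl and Klüppelberg (2018) serve this purpose when large shocks spread along the edges of a *directed acyclic graph* (DAG).

Gissibl, Klüppelberg and Otto (2018), henceforth GKO, prove three identifiability results. The TDCs determine the standardized coefficients of a RMLM if the reachability matrix of the DAG is known. A causal ordering suffices as well. For the subclass of *recursive max-weighted models* (RMWMs), so does the set of initial nodes.

Later work identifies such models from other input: the full distribution (Gissibl et al., 2021), scalings of maxima (Klüppelberg and Krali, 2021), or causal tail coefficients (Routh and Bai, 2026; see also Bücher and Krali, 2026). Janßen et al. (2023) show that recognizing general tail dependence matrices is NP-complete.

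TDCs are never known exactly. In this paper we ask how far the three results of GKO can be strengthened from uniqueness to stability. We are not aware of earlier lower bounds for this problem. Ours compare two valid models, so they apply to every reconstruction method.

### 1.1. Problem description and important concepts

#### Recursive max-linear models and their tail dependence matrix

Let $\mathcal D$ be a DAG with node set $V$, $|V|=d$. We write $\mathrm{pa}(i)$, $\mathrm{an}(i)$, $\mathrm{de}(i)$ for the parents, ancestors and descendants of $i$, and $\mathrm{An}(i)$, $\mathrm{De}(i)$ when $i$ itself is included. A RMLM on $\mathcal D$ is given by
$$X_i=\bigvee_{k\in \mathrm{pa}(i)}c_{ki}X_k\vee c_{ii}Z_i=\bigvee_{j\in \mathrm{An}(i)}b_{ji}Z_j,\qquad i\in V,$$
with positive weights $c_{ki}$ and i.i.d. positive noise variables, regularly varying with index $\alpha$. The weight of a path from $j$ to $i$ is $c_{jj}$ times the product of its edge weights. The coefficient $b_{ji}$ is the largest such weight, with $b_{ii}=c_{ii}$ and $b_{ji}=0$ for $j\notin \mathrm{An}(i)$. The model is a RMWM if any two paths with the same endpoints have the same weight.

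The TDCs depend only on the standardized coefficients $b_{ji}^\alpha/\sum_k b_{ki}^\alpha$. These are again the coefficients of a RMLM on $\mathcal D$, which is max-weighted if the original model is. *We therefore assume throughout that the noise is standard 1-Fréchet and that the columns of $B=(b_{ji})$ sum to one.*

The *tail dependence matrix* (TDM) $\chi$ has entries $\chi(i,j)=\lim_{x\to\infty}\mathbb P(X_i>x\mid X_j>x)$. By GKO (Section 1.1 and Lemma A.1(f)),
$$\chi(i,j)=\sum_{k\in V}b_{ki}\wedge b_{kj},\qquad\text{and}\qquad b_{jj}>b_{ji}\ \text{ for } i\ne j. \tag{1.1}$$
For a RMWM, $k\in \mathrm{An}(i)$ and $j\in \mathrm{An}(k)$, their Lemma 3.4 gives
$$b_{ji}=b_{jj}\chi(j,i)=b_{jj}\chi(j,k)\chi(k,i)=b_{jk}\chi(k,i). \tag{1.2}$$

#### Condition numbers

Let $\|\cdot\|$ be the largest absolute entry of a vector or matrix. Consider the smallest $\kappa\in[0,\infty]$ such that
$$\|B-B'\|\le\kappa\,\|\chi-\chi'\|$$
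for all pairs of RMLMs with $d$ nodes whose DAGs share some information. We call it $\kappa^R(d)$ if they share the reachability matrix, $\kappa^\sigma(d)$ if they share a causal ordering, and $\kappa^0(d)$ if they share the initial nodes. A subscript $w$ restricts both models to RMWMs.

Clearly $\kappa^R\le\kappa^\sigma$. All these numbers are nondecreasing in $d$, since isolated nodes can be added.

**Theorem 1.1.** *Let $\varphi=(1+\sqrt5)/2$. There is an absolute constant $c>0$ such that the following hold.*

- (a) *For $d\ge19$, $\ \varphi^{d-20}\le\kappa^R(d)\le\kappa^\sigma(d)\le2^{d-1}$.*
- (b) *For $d\ge6$, $\ 4^{\lfloor d/6\rfloor-1}\le\kappa^\sigma_w(d)\le2^{d-1}$.*
- (c) *For $d\ge3$, $\ \kappa^0_w(d)=\infty$.*
- (d) *For all large $d$, $\ d^{\,c\log d}\le\kappa^R_w(d)\le2\,d^{\frac32(1+\log d)}$.*

For a known DAG the instability is not confined to small changes of $B$.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that for all large $d$ there exist two models on one DAG with $d$ nodes, and a terminal node $o$, with*
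$$b_{oo}\ge1-d^{-c}\qquad\text{and}\qquad b'_{oo}\le d^{-c},$$
*in each of the following two situations:*

- (a) *both models are RMLMs, and $\|\chi-\chi'\|\le\varphi^{-d+\sqrt d}$;*
- (b) *both models are RMWMs, and $\|\chi-\chi'\|\le d^{-c\log d}$.*

Suppose that $B$ is wanted to within $1/3$ and the DAG is known. By the two theorems, the number of binary digits of $\chi$ needed in the worst case is $\Theta(d)$ for RMLMs and $\Theta(\log^2d)$ for RMWMs.

**Remark 1.3.** The coefficient $b_{oo}$ of a terminal node has a direct meaning. For $S\subseteq V$ we have $\mathbb P(\max_{j\in S}X_j\le x)=\exp(-\theta_S/x)$ with $\theta_S=\sum_k\max_{j\in S}b_{kj}$. By (1.1), $\theta_V-\theta_{V\setminus\{o\}}=b_{oo}$. Hence
$$b_{oo}=\lim_{x\to\infty}\mathbb P(X_j\le x\text{ for all }j\ne o\mid X_o>x).$$
In the first model of Theorem 1.2 an extreme at $o$ nearly always occurs alone. In the second it hardly ever does. □

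#### Relation to Gaussian elimination

The main work lies in Theorems 1.1(d) and 1.2(b). For node weights $v\in\mathbb R^V$ define
$$M_v(i,j)=\sum_{k\in \mathrm{An}(i)\cap \mathrm{An}(j)}v_k,\qquad\text{that is,}\qquad M_v=R^T\mathrm{diag}(v)R, \tag{1.3}$$
where $R$ is the reachability matrix. The stability of RMWMs turns out to be governed by the ratio $\|v\|/\|M_v\|$.

In (1.3) the $v_k$ are the pivots of a Gaussian elimination whose row and column multipliers are bounded by one, as under rook pivoting. Wilkinson (1961) proved a quasi-polynomial bound on pivot growth for complete pivoting, and Foster (1997) did so for rook pivoting. Our upper bound rests on their result. Edelman and Urschel (2024) gave a lower bound of order $d^{1.669}$ for rook pivoting, and Shah and Urschel (2026) showed that the maximal growth is quasi-polynomial for both strategies.

These lower bounds do not imply ours, because $R$ must be a 0-1 matrix and must also be *transitive*. Like constructions in that literature, ours repeatedly realizes a matrix as a Schur complement of a larger matrix with smaller entries. What is new is that transitivity can be maintained while the size bound grows by only a constant factor per step.

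Section 2 treats general RMLMs. Sections 3 and 4 treat RMWMs on an unknown and on a known DAG, respectively. Section 5 contains the main construction, and Section 6 concludes. Two auxiliary proofs are in the Appendix. We write $x^\pm=(\pm x)\vee0$, and $\log$ is the natural logarithm.

## 2. The recursive max-linear model and its condition numbers

We start with the bound that follows directly from the recursion in Algorithm 4.3 of GKO.

**Lemma 2.1.** *We have $\kappa^\sigma(d)\le2^{d-1}$.*

*Proof.* Let $1,\dots,d$ be a common causal ordering. By (1.1), $b_{ji}=\chi(j,i)-\sum_{k<j}b_{ki}\wedge b_{kj}$ for $j\le i$. So $\delta_j=\max_i|b_{ji}-b'_{ji}|$ satisfies $\delta_j\le\|\chi-\chi'\|+\sum_{k<j}\delta_k$. Induction gives $\delta_j\le2^{j-1}\|\chi-\chi'\|$. □

For the lower bound we change only the last column of $B$. The other columns decide which changes are visible in the minima of (1.1). We choose them according to the parity pattern that is known to produce Fibonacci numbers in 0-1 matrices (cf. Ching, 1993). Let $f_1=f_2=1$ and $f_{k+2}=f_{k+1}+f_k$.

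**Proposition 2.2.** *Let $n\ge1$, $m\ge15$, $d=n+m+1$ and $h=1/(m+17)$. There are two RMLMs on the DAG with edges $k\to i$ for all $1\le k<i\le d$ such that*
$$b_{dd}\ge1-16h,\qquad b'_{dd}\le17h,\qquad\|\chi-\chi'\|\le h/f_n.$$

*Proof.* Put $x_k=(-1)^{n-k}hf_k/f_n$ for $k\le n$ and $x_k=-h$ for $n<k<d$. For $k<l<d$ let $a_{kl}=1$ if $k=n$, or if $l\le n$ and $l-k$ is odd. Otherwise let $a_{kl}=0$. With $\rho=10h<1$ define upper triangular matrices by
$$b_{kl}=b'_{kl}=(\rho+a_{kl})|x_k|\quad(k<l<d),$$
$$b_{kd}=\rho|x_k|+x_k^+,\qquad b'_{kd}=\rho|x_k|+x_k^-\quad(k<d).$$
The diagonal entries are chosen so that the columns sum to one.

We first check that these are coefficient matrices. The entries of row $k$ above the diagonal lie in $[\rho|x_k|,2|x_k|]$. As $\sum_{k\le n}f_k\le3f_n$, the rows $k\le n$ contribute at most $6h$ to the off-diagonal sum of any column. The other rows contribute at most $\rho mh\le10h$, plus an extra $mh=1-17h$ in column $d$ of $B'$. Therefore $h\le b'_{dd}\le17h$, and all other diagonal entries of $B$ and $B'$ are at least $1-16h\ge1/2$. For $k<l<i$ we obtain
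$$\frac{b_{kl}b_{li}}{b_{ll}}\le8h|x_k|<b_{ki},$$
and likewise for $B'$. Set $c_{kk}=b_{kk}$ and $c_{ki}=b_{ki}/b_{kk}$. Replacing two consecutive edges of a path by the direct edge then increases its weight. So the RMLM with these weights has coefficient matrix $B$, and the same argument applies to $B'$.

By (1.1) the TDMs can differ only at the pairs $\{l,d\}$ with $l<d$. For $k<l$ the entry $b_{kl}$ is at least $b_{kd}\vee b'_{kd}$ if $a_{kl}=1$, and at most $b_{kd}\wedge b'_{kd}$ if $a_{kl}=0$. Hence
$$\chi(l,d)-\chi'(l,d)=x_l+\sum_{k<l}a_{kl}x_k.$$
For $l>n$ this is $-h+h=0$. For $l\le n$ it is $\pm(h/f_n)(f_l-f_{l-1}-f_{l-3}-\cdots)$, where the indices stay positive. By induction the bracket is $1$ for odd $l$ and $0$ for even $l$. □

*Proof of Theorems 1.1(a) and 1.2(a).* Recall that $f_n\ge\varphi^{n-2}$. Taking $m=17$ gives $\kappa^R(d)\ge(1-33h)f_n/h=f_{d-18}\ge\varphi^{d-20}$. The upper bound is Lemma 2.1. Taking $m=\lceil\sqrt d\,\rceil$ for large $d$ gives $17h\le17/\sqrt d$ and $h/f_n\le h\varphi^{-d+\sqrt d+4}\le\varphi^{-d+\sqrt d}$. □

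## 3. The recursive max-weighted model on an unknown DAG

In this section both models are max-weighted, but their DAGs may differ.

### 3.1. Known initial nodes

**Example 3.1** (The initial nodes give no stability). Let $0<\eta<1$. Consider the RMWM on $1\to2\to3$ with
$$B=\begin{pmatrix}1&\eta&\eta/2\\0&1-\eta&(1-\eta)/2\\0&0&1/2\end{pmatrix}.$$
It has $\chi(1,2)=\eta$, $\chi(1,3)=\eta/2$ and $\chi(2,3)=1/2$. Interchanging nodes $2$ and $3$ gives a RMWM with the same initial node. We find $\|\chi-\chi'\|=\eta/2$, whereas $b_{23}-b'_{23}=(1-\eta)/2$. Letting $\eta\downarrow0$ proves Theorem 1.1(c). □

### 3.2. Known causal ordering

The next result and Lemma 2.1 prove Theorem 1.1(b).

**Proposition 3.2.** *For every integer $T\ge0$, $\kappa^\sigma_w(6T+6)\ge4^T$. This remains true if the two DAGs must also have the same initial nodes.*

*Proof.* For $t=0,\dots,T$ take two nodes $p_t,q_t$ and a set $G_t$ of four nodes. The DAG $\mathcal D$ has the following edges, for all $g\in G_t$ and $g'\in G_{t+1}$, whenever both endpoints exist.

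| edge $k\to i$ | $p_t\to p_{t+1}$ | $q_t\to q_{t+1}$ | $g\to g'$ | $p_t\to g$ | $g\to q_{t+1}$ |
|---|---|---|---|---|---|
| $w_{ki}$ | $4^{2t}$ | $4^{2t}$ | $4^{2t+1}$ | $4^t$ | $4^t$ |

Put $w_{ki}=0$ for non-edges. Let $c_{ki}=\eta w_{ki}$ on the edges, and choose the $c_{ii}$ recursively so that the columns of $B$ sum to one. As $\eta\downarrow0$ with $T$ fixed, $c_{ii}=1-O(\eta)>0$.

Give $p_t$ level $t$, and give $q_t$ and the nodes of $G_t$ level $t+1$. Every edge raises the level by one. Moreover, $w_{ki}=4^{\pi(i)-\pi(k)}$ on every edge, where $\pi(p_t)=\pi(q_t)=t^2-t$ and $\pi=t^2$ on $G_t$. So the weight of a path depends only on its endpoints, and the model is a RMWM.

For distinct nodes, $b_{ki}=\eta w_{ki}+O(\eta^2)$. By (1.1),
$$\chi(i,j)=\eta\,\psi(i,j)+O(\eta^2),\qquad\psi(i,j)=w_{ij}+w_{ji}+\sum_kw_{ki}\wedge w_{kj},\qquad i\neq j.$$
For $g\in G_t$ we read from the table that
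$$\psi(p_t,p_{t+1})=\psi(q_t,q_{t+1})=4^{2t},\qquad\psi(g,p_{t+1})=\psi(g,q_{t+1})=4^t,\qquad\psi(p_t,g)=4^t.$$
For $t\ge1$ the nodes $q_t$ and $g$ have the four common parents $G_{t-1}$, so that $\psi(q_t,g)=4\cdot4^{t-1}=4^t$. All other pairs containing some $p_t$ or $q_t$ have $\psi=0$. This includes $\{q_0,g\}$ for $g\in G_0$.

The second model arises by interchanging $p_t$ and $q_t$ for all $t$. Both DAGs have the initial nodes $p_0,q_0$ and the causal ordering $p_0,q_0,G_0,p_1,q_1,G_1,\dots$. The interchange alters $\psi$ only at $\{p_0,g\}$ and $\{q_0,g\}$ with $g\in G_0$, and there by one. Thus $\|\chi-\chi'\|=\eta+O(\eta^2)$. For $g\in G_T$, however, $b_{p_Tg}=4^T\eta+O(\eta^2)$ and $b'_{p_Tg}=0$. Let $\eta\downarrow0$. □

## 4. The recursive max-weighted model on a known DAG

### 4.1. A quasi-polynomial upper bound

For a RMWM, Proposition 3.6 of GKO expresses $B$ linearly through $\chi$. That formula can amplify errors exponentially.

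**Example 4.1** (The explicit formula is unstable). On the diagonal the formula reads
$$b_{jj}=1-\sum_{k\in \mathrm{an}(j)}\lambda_{jk}\chi(k,j),\qquad\lambda_{jk}=1-\sum_{l\in \mathrm{de}(k)\cap \mathrm{an}(j)}\lambda_{jl}.$$
Take layers of five nodes followed by the single node $j$, with all edges from each layer to the next. This is a standard example of a large Möbius function (cf. Ziegler, 1991). Induction gives $\lambda_{jk}=(-4)^{t-1}$ if $k$ lies $t$ layers before $j$. □

The TDCs between nodes that are not joined by a path allow us to do much better.

**Lemma 4.2.** *Consider a RMWM and a node $i$. On the DAG induced by $\mathrm{An}(i)$ put $v_k=b_{ki}$. Then*
$$M_v(k,l)=\chi(k,l)\big(\chi(k,i)\vee\chi(l,i)\big),\qquad k,l\in \mathrm{An}(i). \tag{4.1}$$

*Proof.* For $j\in \mathrm{An}(k)\cap \mathrm{An}(l)$, (1.2) gives $b_{jk}\wedge b_{jl}=b_{ji}/(\chi(k,i)\vee\chi(l,i))$. Sum over $j$ and use (1.1). □

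The next lemma is a form of the bounds of Wilkinson (1961) and Foster (1997). A short proof is included in Appendix A.1.

**Lemma 4.3.** *On a DAG with $n$ nodes, $\|v\|\le n^{\frac32(1+\log n)}\|M_v\|$ for all $v\in\mathbb R^n$.*

**Algorithm 4.4** (Find $B$ from $R$ and an approximate TDM $\hat\chi\in[0,1]^{d\times d}$). For every $i\in V$:

1. Compute the right-hand side of (4.1) from $\hat\chi$, and call the resulting matrix $\hat M$.
2. Find by linear programming a minimizer $v\in\mathbb R^{\mathrm{An}(i)}$ of $\|M_v-\hat M\|$.
3. Set $\hat b_{ki}=v_k$ for $k\in \mathrm{An}(i)$ and $\hat b_{ki}=0$ otherwise.

**Proposition 4.5.** *We have $\kappa^R_w(d)\le2d^{\frac32(1+\log d)}$. For every RMWM with reachability matrix $R$, the output of Algorithm 4.4 satisfies $\|\hat B-B\|\le4d^{\frac32(1+\log d)}\|\hat\chi-\chi\|$.*

*Proof.* If the entries of $\chi$ move by at most $\varepsilon$ within $[0,1]$, the right-hand side of (4.1) moves by at most $2\varepsilon$. As $M_v$ is linear in $v$, Lemma 4.3 applied to $v_k=b_{ki}-b'_{ki}$ gives the first claim.

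Now let $\varepsilon=\|\hat\chi-\chi\|$. In step 2 the true column has objective value at most $2\varepsilon$, and hence so has the minimizer. Their difference $u$ satisfies $\|M_u\|\le4\varepsilon$, and Lemma 4.3 applies again. □

### 4.2. A lower bound of the same order

The following theorem, proved in Section 5, shows that Lemma 4.3 is sharp up to the constant in the exponent.

**Theorem 4.6.** *There is an absolute constant $C_0$ with the following property. For every large integer $r$ there are a DAG with at most $2^{C_0r}$ nodes, a node $o$ with $\mathrm{An}(o)=V$, and weights $v\in\mathbb R^V$ such that*
$$v_o=1,\qquad\sum_{k\ne o}v_k^+\le C_02^{-r},\qquad\sum_kv_k^-\ge1,\qquad\|M_v\|\le2^{-r^2}.$$

*Proof of Theorems 1.2(b) and 1.1(d).* We use a weighted version of the homogeneous model in Example 3.1 of GKO. For positive node weights $a$ let $s_i=M_a(i,i)$, $c_{ii}=a_i/s_i$ and $c_{ki}=s_k/s_i$. Every path from $k$ to $i$ has weight $a_k/s_i$. This defines a RMWM with unit column sums, and by (1.1),
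$$b_{ki}=\frac{a_k}{s_i}\quad(k\in \mathrm{An}(i)),\qquad\chi(i,j)=\frac{M_a(i,j)}{s_i\vee s_j}.$$

Apply Theorem 4.6 with $r=\lfloor(\log_2d)/C_0\rfloor$, and let $n\le d$ be the number of nodes. Put $\eta=2^{-r}/n$, $a_k=v_k^++\eta$ and $a'_k=v_k^-+\eta$, so that $M_a-M_{a'}=M_v$. With $S=s_i\vee s_j\ge\eta$ and $S'=s_i'\vee s_j'$ we have $|S-S'|\le\|M_v\|$. Hence
$$|\chi(i,j)-\chi'(i,j)|=\frac{|M_v(i,j)+\chi'(i,j)(S'-S)|}{S}\le2d\,2^{r-r^2}.$$
Furthermore, $s_o\le1+(C_0+1)2^{-r}$ and $s'_o\ge1$. Therefore $b_{oo}\ge1-(C_0+1)2^{-r}$ and $b'_{oo}\le2^{-r}$.

Adding $d-n$ isolated nodes proves Theorem 1.2(b). After decreasing $c$, this also gives the lower bound in Theorem 1.1(d). The upper bound is Proposition 4.5. □

## 5. Node weights that cancel on common ancestors

We build the DAG of Theorem 4.6 backwards from $o$, in $r$ rounds. Each round adds initial nodes that cancel the large entries of $M_v$. The new nodes create new entries, but their weights are smaller by a factor $2^r$. We show that the new entries again have a form that can be cancelled with few nodes.

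Throughout this section $r\ge7$ and $K=2^r$. The letter $C$ denotes absolute constants. A node is *heavy* if $|v_k|>K^{-r}$ and *light* otherwise. A *signed power of two* is a number $\pm2^j$ with $j\in\mathbb Z$.

### 5.1. Closed sets and residuals

Call a node set $F$ *closed* if $o\in F$ and $\mathrm{de}(k)\subseteq F$ for all $k\in F$. Unions of closed sets are closed. To *attach* a node to a closed set $F$ means to add a new node $k$ with edges to all nodes of $F$. Then $\mathrm{de}(k)=F$. The descendants of the old nodes do not change, so closed sets stay closed. Matrices are padded with zeros when nodes are added.

For node sets $P,Q$ write
$$[P]=\mathbf 1_P\mathbf 1_P^T,\qquad[P,Q]=\mathbf 1_P\mathbf 1_Q^T+\mathbf 1_Q\mathbf 1_P^T.$$
If $U,P,Q$ are pairwise disjoint, then
$$[P,Q]=[U\cup P\cup Q]-[U\cup P]-[U\cup Q]+[U]. \tag{5.1}$$
By (1.3),
$$M_v=\sum_kv_k[\mathrm{De}(k)]=\sum_kv_k\big([\mathrm{de}(k)]+E_k\big),\qquad E_k:=[\{k\}]+[\{k\},\mathrm{de}(k)]. \tag{5.2}$$
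The $E_k$ are 0-1 matrices, and by acyclicity their supports are pairwise disjoint. Our aim is to arrange that $M_v=\sum_{k\text{ light}}v_kE_k$.

Let $\Gamma_m=(\mathbb F_2^2)^m$, a set with $4^m$ elements. Let $I_m$ be the identity matrix indexed by $\Gamma_m$, and let $H_m$ be the Hadamard matrix
$$H_m(x,y)=(-1)^{\sum_{a=1}^m(x_{2a-1}y_{2a}+x_{2a}y_{2a-1})}.$$
For $m=0$ both equal the $1\times1$ matrix $1$. We omit the index $m$ when it is clear, and we put $Y(x,y)=(1+H(x,y))/2\in\{0,1\}$.

**Definition 5.1.** Let $w$ be a signed power of two. A *residual* of weight $w$ and order $m$ is a matrix given in one of the following forms.

- (i) $w[U]$ with $U$ closed. Here $m=0$.
- (ii) $w\sum_{x,y\in\Gamma_m}T(x,y)[P_x,Q_y]$ with $T\in\{H_m,I_m\}$. Here $U$ and the possibly empty sets $P_x,Q_y$ are all pairwise disjoint, and $U$, $U\cup P_x$, $U\cup Q_y$ are closed.

We call $U$ its *base* and $\omega(m)=4^m+K3^m$ its *cost*. □

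Note that
$$\omega(m')\le3^{m'-m}\omega(m)\qquad\text{for }m'\le m. \tag{5.3}$$

### 5.2. A factorization through 0-1 matrices

Every $m\ge0$ can be written as
$$m=e_1+\dots+e_\ell\qquad\text{with }j\le e_j\le j+1;$$
take the largest $\ell$ with $\ell(\ell+1)/2\le m$. We split $x\in\Gamma_m$ accordingly into blocks $x^j\in\Gamma_{e_j}$. The growing block lengths will make the sums (5.6) and (5.8) below bounded independently of $m$.

For $J\subseteq\{1,\dots,\ell\}$ put $m_J=\sum_{j\in J}e_j$, $\Gamma_J=\prod_{j\in J}\Gamma_{e_j}\cong\Gamma_{m_J}$ and $x^J=(x^j)_{j\in J}$. Define
$$Y_J(x,z)=\prod_{j\in J}Y(x^j,z^j),\qquad x\in\Gamma_m,\ z\in\Gamma_J.$$

**Lemma 5.2.** *Each $T\in\{H_m,I_m\}$ is a sum of matrices with entries*
$$\gamma\,f(x)g(y)\sum_{z\in\Gamma_J}\tau(z)Y_J(x,z)Y_J(y,z), \tag{5.4}$$
*with $3^{\ell-|J|}$ summands for each $J\subseteq\{1,\dots,\ell\}$. In each summand $f$ and $g$ take values in $\{0,\pm1\}$, $\tau$ takes values in $\{\pm1\}$, and $\gamma$ is an integer power of two with $\gamma\le4^{|J|}2^{-m_J}$.*

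The proof is in Appendix A.2.

### 5.3. One round of cancellation

**Lemma 5.3.** *Consider a DAG with node set $W$ and a finite family of residuals with total cost $\Phi$ and weights of absolute value at most $\delta\le1$. One can attach at most $C\Phi$ new nodes to closed subsets of $W$, with weights $|v_k|\le\delta/K$, such that:*

- (a) *$\sum_{k\text{ new}}v_k[\mathrm{de}(k)]$ is the negative of the sum of the given residuals;*
- (b) *$\sum_{k\text{ new and heavy}}v_kE_k$ is a sum of residuals on the enlarged DAG, with total cost at most $C(\Phi+K^6)$ and weights of absolute value at most $\delta/K$.*

*A residual $w[U]$ of form (i) gives rise to exactly $K$ new nodes, each of weight $-w/K$.*

*Proof.* **Step 1: decomposition into bundles.** Fix a residual of form (ii) and order $m$, and insert one summand (5.4) of $T$. For $\alpha,\beta\in\{\pm1\}$ put
$$P^\alpha(z)=\bigcup\{P_x:f(x)=\alpha,\ Y_J(x,z)=1\},\qquad Q^\beta(z)=\bigcup\{Q_x:g(x)=\beta,\ Y_J(x,z)=1\}.$$
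The summand contributes
$$w\gamma\sum_{\alpha,\beta}\alpha\beta\sum_{z\in\Gamma_J}\tau(z)\,[P^\alpha(z),Q^\beta(z)].$$
Apply (5.1) with the base $U$, and split the sum over $z$ according to the sign of $\tau$. This yields $4\cdot4\cdot2=32$ matrices of the form
$$\pm w\gamma\sum_{z\in S}[F_z],\qquad S\subseteq\Gamma_J,\qquad F_z=U\cup\bigcup\{A_x:x\in\Gamma_m,\ Y_J(x,z)=1\}, \tag{5.5}$$
where each $A_x$ is one of $\emptyset$, $P_x$, $Q_x$, $P_x\cup Q_x$. We call (5.5) a *bundle*. The $A_x$ are disjoint from each other and from $U$, and each $U\cup A_x$ is closed. Hence each $F_z$ is closed.

The residual is thus a sum of bundles, $32\cdot3^{\ell-|J|}$ for each $J$. A residual of form (i) is a single bundle with $J=\emptyset$, $\gamma=1$ and $A_x=\emptyset$.

**Step 2: the new nodes.** For each bundle and each $z\in S$, attach $\nu=1\vee K\gamma$ nodes to $F_z$, each of weight $\mp w\gamma/\nu$. The number $\nu$ is an integer. The weights are signed powers of two of absolute value at most $|w|/K$. This proves (a) and the last sentence of the lemma.

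A bundle receives at most $4^{m_J}+K4^{|J|}2^{m_J}$ nodes. As $m_J\ge|J|(|J|+1)/2$, we have $4^{|J|}\le C(3/2)^{m_J}$, so this number is at most $C\omega(m_J)$. By (5.3) the residual receives at most
$$C\sum_J3^{\ell-|J|}\omega(m_J)\le C\omega(m)\prod_{j=1}^\ell\big(1+3\cdot3^{-e_j}\big)\le C\omega(m) \tag{5.6}$$
nodes. Altogether there are at most $C\Phi$ new nodes.

For (b) we write, for every new node $k$,
$$E_k=\big([\{k\}]+[\{k\},W]\big)-[\{k\},W\setminus \mathrm{de}(k)]. \tag{5.7}$$
We treat the last term bundle by bundle. The bracket is treated jointly for all new nodes of equal weight.

**Step 3: the last term of (5.7).** Let $N$ be the set of new nodes of one bundle. They have a common weight $u$, and we suppose that they are heavy. Let $z_k$ be the index $z$ for which $k\in N$ was attached. With $U'=U\cup\bigcup_xA_x$,
$$\sum_{k\in N}[\{k\},W\setminus \mathrm{de}(k)]=[N,W\setminus U']+\sum_{k\in N}\sum_{x\in\Gamma_m}\big(1-Y_J(x,z_k)\big)[\{k\},A_x].$$
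The sets $U'$, $U'\cup N$ and $W$ are closed. So $-u[N,W\setminus U']$ is a residual of form (ii) and order $0$ with base $U'$.

For the double sum let $J_j=\{i\in J:i>j\}$. Telescoping, and then inserting $Y=(1+H)/2$, gives
$$1-Y_J(x,z)=\sum_{j\in J}\big(1-Y(x^j,z^j)\big)\prod_{i\in J_j}Y(x^i,z^i)=\sum_{j\in J}\big(1-Y(x^j,z^j)\big)\,2^{-|J_j|}\sum_{L\subseteq J_j}H(z^L,x^L).$$
Fix $j\in J$, $L\subseteq J_j$, and the value $\zeta\in\Gamma_{e_j}$ of $z_k^j$. The corresponding part of the double sum is
$$2^{-|J_j|}\sum_{y,y'\in\Gamma_L}H(y,y')[\tilde P_y,\tilde Q_{y'}],$$
where
$$\tilde P_y=\{k\in N:z_k^j=\zeta,\ z_k^L=y\},\qquad\tilde Q_{y'}=\bigcup\{A_x:Y(x^j,\zeta)=0,\ x^L=y'\}.$$
Take as base the closed set
$$\tilde U=U\cup\bigcup\{A_x:Y(x^j,\zeta)=1\}.$$
The sets $\tilde U,\tilde P_y,\tilde Q_{y'}$ are pairwise disjoint, and $\tilde U\cup\tilde Q_{y'}$ is a union of closed sets. If $k\in\tilde P_y$, then $Y_J(x,z_k)=1$ implies $Y(x^j,\zeta)=1$. Hence $\mathrm{de}(k)\subseteq\tilde U$, and $\tilde U\cup\tilde P_y$ is closed too. After multiplication by $-u$, this part is therefore a residual of order $m_L$ and weight $-u2^{-|J_j|}$.

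We now add up the costs arising in this step from one given residual of order $m$. It has at most $32\cdot4^\ell$ bundles. By (5.3) the residuals $-u[N,W\setminus U']$ cost at most $32\cdot4^\ell3^{-m}\omega(m)\le C\omega(m)$ in total.

For fixed $j$ and $L\subseteq\{j+1,\dots,\ell\}$, at most $32\cdot4^{\ell-|L|}$ bundles have $J\supseteq L$. Each of them yields at most $4^{e_j}$ residuals, one for each $\zeta$, of cost $\omega(m_L)\le\omega(m)\prod_{i\notin L}3^{-e_i}$. Summing over $L$ and $j$ gives at most
$$32\,\omega(m)\sum_{j=1}^\ell4^{e_j}\prod_{i\le j}\big(4\cdot3^{-e_i}\big)\prod_{i>j}\big(1+4\cdot3^{-e_i}\big)\le C\omega(m)\sum_{j\ge1}4^{2j+1}3^{-j(j+1)/2}\le C\omega(m). \tag{5.8}$$
So Step 3 produces total cost at most $C\Phi$.

**Step 4: the bracket in (5.7).** For each weight $u$ of a heavy new node, let $N_u$ be the set of all new nodes of weight $u$, taken over all bundles of all residuals. Then
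$$\sum_{k\in N_u}\big([\{k\}]+[\{k\},W]\big)=[W\cup N_u]-[W]-\sum_{\{k,l\}\subseteq N_u,\ k\ne l}[\{k\},\{l\}].$$
The union of $W$ with any set of new nodes is closed. After multiplication by $u$, the first two terms are therefore residuals of form (i).

Let $n$ be the least integer with $4^n\ge|N_u|$. Label the nodes of $N_u$ by distinct words of length $n$ over the alphabet $\mathbb F_2^2$. Classify the pairs $\{k,l\}$ by the length $a<n$ of their longest common prefix and by the unordered pair $\{\xi,\xi'\}$ of distinct letters that follow it. There are six choices for $\{\xi,\xi'\}$.

One class contributes $\sum_{x\in\Gamma_a}[P_x,Q_x]$, where $P_x$ and $Q_x$ now consist of the nodes whose labels begin with $x\xi$ and $x\xi'$, respectively. Multiplied by $-u$, this is a residual of order $a$ with $T=I_a$ and base $W$.

The cost for one value $u$ is at most
$$2\omega(0)+6\sum_{a<n}\omega(a)\le2\omega(0)+3\omega(n).$$
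If $(4/3)^n\ge K$, then $K3^n\le4^n$. Otherwise $K3^n\le K(4/3)^{4n}\le K^5$. Hence $\omega(n)\le8|N_u|+K^5$.

The heavy weights are signed powers of two with absolute value in $(2^{-r^2},1]$. So there are at most $2r^2\le K$ values $u$. Since $\sum_u|N_u|\le C\Phi$, Step 4 produces total cost at most $C(\Phi+K^6)$. This proves (b). □

### 5.4. Proof of Theorem 4.6

Fix $C\ge2$ for which Lemma 5.3 holds, and let $r$ be so large that $K\ge4C$. Start with the single node $o$ and $v_o=1$. Write $M_v=[\{o\}]$ as a sum of $K^5$ residuals $K^{-5}[\{o\}]$. Their total cost is $\Phi_0\le2K^6$.

Apply Lemma 5.3 $r$ times, each time to the residuals produced by the previous round. By (5.2) and parts (a) and (b) of the lemma, after round $t$ we have
$$M_v=\sum_{k\text{ light}}v_kE_k+(\text{sum of the residuals produced in round }t).$$
The nodes and residuals of round $t$ have weights of absolute value at most $K^{-5-t}$. In particular all nodes of round $r$ are light, and no residual remains. As the $E_k$ are 0-1 matrices with disjoint supports,
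$$\|M_v\|\le K^{-r}=2^{-r^2}.$$

The total costs satisfy $\Phi_t\le C(\Phi_{t-1}+K^6)$, so that $\Phi_t\le2(2C)^tK^6$. Round $t$ therefore adds at most $(2C)^tK^6$ nodes. The total number of nodes is at most $2(2C)^r2^{6r}$. Every closed set contains $o$, so $\mathrm{An}(o)=V$.

Round 1 adds $K^6$ nodes of weight $-K^{-6}$, which gives $\sum_kv_k^-\ge1$. Apart from $o$, positive weights occur only in later rounds. Hence
$$\sum_{k\ne o}v_k^+\le\sum_{t\ge2}(2C)^tK^6K^{-5-t}\le\frac{8C^2}{K}.$$
All claims follow for a sufficiently large $C_0$. □

## 6. Conclusion

We have determined the worst-case order of error amplification in each of the three identifiability results of GKO, up to constants in the exponents where it is finite. Among the situations considered, only a max-weighted model on a known DAG avoids exponential amplification. Even there no polynomial bound holds.

The lower bounds have a direct statistical consequence when the TDCs come from separate pairwise records. Suppose that one observes independent Binomial$(N,\chi(i,j))$ variables for $i<j$. By coupling the individual trials, the laws of the data under two models are within total variation distance $Nd^2\|\chi-\chi'\|$. Suppose further that $B$ is to be estimated to within $1/3$, with probability at least $2/3$ under every model on a known DAG. By Theorem 1.2, some DAGs then require $N\ge\varphi^{d-o(d)}$ for RMLMs and $N\ge d^{\Omega(\log d)}$ for RMWMs. We make no such claim for joint observations of $(X_1,\dots,X_d)$, which carry more information than $\chi$.

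The exact exponential rates in Theorem 1.1(a), (b) and the best constant in the exponent in (d) remain open.

## Appendix A

### A.1. Proof of Lemma 4.3

We follow the determinant argument of Wilkinson (1961). By scaling it suffices to treat $\|M_v\|\le1$. Let $p_1\ge\dots\ge p_q$ be those $|v_k|$ that exceed one. If there are none, we are done. Put $p_{q+1}=1$, $g_m=(p_1\cdots p_m)^{1/m}$ and $\Lambda=n^{3/2}$.

For $m\le q$ let $S$ be the set of nodes carrying $p_1,\dots,p_m$, and let $R_S$ be the corresponding principal submatrix of $R$. In a causal ordering $R_S$ is unitriangular. So $R_S^T\mathrm{diag}(v_S)R_S$ has determinant $\pm g_m^m$.

Each entry of this matrix is an entry of $M_v$ minus some of the $v_k$ with $k\notin S$. Its absolute value is therefore at most $1+(n-m)p_{m+1}\le np_{m+1}$. Hadamard's inequality yields $g_m\le\Lambda p_{m+1}$.

Thus $g_q\le\Lambda$. For $m<q$ we get $g_{m+1}^{m+1}=g_m^mp_{m+1}\ge g_m^{m+1}/\Lambda$, that is, $g_m\le\Lambda^{1/(m+1)}g_{m+1}$. Consequently,
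$$\|v\|=g_1\le\Lambda^{1+\frac12+\dots+\frac1q}\le\Lambda^{1+\log n}.\qquad\square$$

### A.2. Proof of Lemma 5.2

First consider one block $\Gamma_e$. Let $s(x)=(-1)^{x_1x_2+\dots+x_{2e-1}x_{2e}}$ be the standard bent function (Rothaus, 1976). Direct calculation gives $H(x,y)=s(x)s(y)s(x+y)$ and $\sum_zs(z)=2^e$. Hence
$$\sum_zs(z)H(x,z)=2^es(x),\qquad\sum_zH(x,z)=4^e\,\mathbf 1\{x=0\}.$$
Moreover,
$$4Y(x,z)Y(y,z)=1+H(x,z)+H(y,z)+H(x+y,z).$$
Sum this identity over $z$, once with the factor $s(z)$ and once without. Rearranging yields
$$H_e(x,y)=4\cdot2^{-e}s(x)s(y)\sum_zs(z)Y(x,z)Y(y,z)-s(x)s(y)-s(x)-s(y),$$
$$I_e(x,y)=4\cdot4^{-e}\sum_zY(x,z)Y(y,z)-1-\mathbf 1\{x=0\}-\mathbf 1\{y=0\}.$$
Each right-hand side consists of a main term, whose constant is a power of two not exceeding $4\cdot2^{-e}$, and three terms $f(x)g(y)$ with $f,g$ taking values in $\{0,\pm1\}$.

Now $H_m(x,y)=\prod_jH_{e_j}(x^j,y^j)$ and $I_m(x,y)=\prod_jI_{e_j}(x^j,y^j)$. Expand these products, and let $J$ be the set of blocks in which the main term is chosen. There are $3^{\ell-|J|}$ choices in the remaining blocks, and each of them gives a summand of the form (5.4). □
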